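\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem \ref{thm:cover} (restated)}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\co}{\operatorname{co}}

\title{A Short Proof of the Characterization of Learnability\\
for Adversarial Noisy Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial noisy bandits whose mean rewards come from a known
function class $\F$ on an arbitrary arm space. \citet{hw26} proved that
sublinear regret is achievable, against oblivious and adaptive adversaries
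alike, exactly when the generalized maximin volume of $\co(\F)$ is positive at
every scale. We give a simpler proof of this theorem in full generality. The
difficult step is to find finitely many distributions over arms such that each
function in $\co(\F)$ is nearly maximized by one of them. We obtain these from
two elementary inequalities for exponential weights: any finite family that
nearly maximizes a bounded potential has the required property. This replaces
the partitions, the pigeonhole argument and the martingale Chernoff bound of
the original proof. The paper is self-contained.
\end{abstract}

\noindent\textbf{Keywords:} Adversarial Bandits, Learnability, Maximin Volume,
Exponential Weights

\section{Introduction}\label{sec:intro}

In the adversarial bandit problem \citep{acfs02}, a learner repeatedly pulls an
arm and sees only the reward of that arm, while an adversary changes the rewards
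from round to round. With finitely many arms, the learner can do nearly as well
as the best one. With infinitely many, this depends on which reward functions
the adversary may use.

We work in the model of \citet{hw26}. Let $\Pi$ be a measurable space of arms
and let $\F$ be a nonempty class of measurable functions $\Pi\to[0,1]$. In round
$t=1,\dots,T$, the adversary picks $f_t\in\F$. Without seeing $f_t$, the learner
draws an arm $\pi_t$. It then observes a reward $r_t\in[0,1]$ whose mean, given
the past, $f_t$ and $\pi_t$, is $f_t(\pi_t)$. The noise is otherwise arbitrary.
An \emph{oblivious} adversary fixes $f_1,\dots,f_T$ in advance, while an
\emph{adaptive} one may let $f_t$ depend on the earlier rounds. The regret of an
algorithm $A$ is
\[
R_A(T)=\sup\,\E\Big[\sup_{\pi\in\Pi}\sum_{t=1}^T
\big(f_t(\pi)-f_t(\pi_t)\big)\Big],
\]
where the outer supremum is over the noise and the adversaries of the given
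type. The class $\F$ is \emph{learnable} against that type if $R_A(T)=o(T)$ for
some $A$.\footnote{As in \citet{hw26}, the algorithm is given $T$. This is no
restriction. One can restart on blocks of lengths $1,2,3,\dots$, since regret is
subadditive over blocks and an unfinished block costs $O(\sqrt T)$.}

Write $d_g(\pi)=\sup_{\pi'}g(\pi')-g(\pi)$ for the \emph{gap} of the arm $\pi$
under a function $g$. The \emph{generalized maximin volume} of a class $\G$ is
\[
\gamma_{\G,\alpha}=\sup_{p}\,\inf_{g\in\G}\,p(d_g\le\alpha),
\]
where $p$ ranges over the distributions on $\Pi$. Extending a notion of
\citet{hy23}, \citet{hw25} introduced this quantity and showed that it
characterizes learnability of stochastic noisy bandits. \citet{chen24} gave a
characterization by the closely related fractional covering number. In the
adversarial setting, \citet{frss22} showed the importance of passing to the
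convex hull, with upper bounds for finite arm spaces. The general case was
settled by the following theorem, in which $\co(\F)$ is the set of finite convex
combinations of members of $\F$.

\begin{theorem}[Characterization of learnability; \citealp{hw26}]\label{thm:main}
For every $\Pi$ and $\F$, these three conditions are equivalent:
\begin{itemize}
\item[(a)] $\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$;
\item[(b)] $\F$ is learnable against oblivious adversaries;
\item[(c)] $\F$ is learnable against adaptive adversaries.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(a) is a
short simulation argument. The difficulty lies in (a)$\Rightarrow$(c). We follow
the plan of \citet{hw26}, which is to cover $\co(\F)$ by finitely many
\emph{distributions} and to use them as the arms of a finite bandit problem. Our
contribution is a new proof that such a cover exists, in the following form.

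\begin{theorem}\label{thm:cover}
Let $\G$ be a convex class of measurable functions $\Pi\to[0,1]$, and let
$\alpha>0$ satisfy $\gamma_{\G,\alpha}>0$. Then there is a finite set $\Q$ of
distributions on $\Pi$ such that $\min_{q\in\Q}\E_q[d_g]\le6\alpha$ for every
$g\in\G$.
\end{theorem}

The original argument starts from a distribution $p$ witnessing the volume and
has four stages. It builds a sequence of functions, each defeating the
conditionals of $p$ on a partition generated by its predecessors. By pigeonhole
at a second, finer scale, it extracts a large subfamily with a common
near-optimal arm. It shows that an arm that is good for the average of this
subfamily is good for most of its members. Finally, it reaches a contradiction
by a martingale Chernoff bound.

We tilt $p$ exponentially instead of conditioning it, and give each tilt a
score: its log-density minus a penalty. Convexity bounds all scores from above.
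Tilting by an uncovered function raises all current scores on the near-optimal
arms of that function. So a finite family whose scores can hardly be improved is
already a cover.

The tools are classical. Our two inequalities are the two halves of the usual
analysis of exponential weights \citep{lw94,fs97}. Choosing a nearly maximal
finite family is the exhaustion argument familiar from the construction of
essential suprema. Keeping both an updated and a non-updated copy of each
distribution is reminiscent of the experts of \citet{bps09}.

Section~\ref{sec:example} gives an example that motivates tilting.
Section~\ref{sec:oblivious} proves (b)$\Rightarrow$(a).
Section~\ref{sec:general} proves (a)$\Rightarrow$(c) and
Theorem~\ref{thm:cover}, and Section~\ref{sec:conclusion} concludes. The
standard regret bound for finitely many arms is reproved in
Appendix~\ref{app:exp3} for completeness. All logarithms are natural.

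\section{Example}\label{sec:example}

\begin{example}[Tilting the witness]
Split $\Pi=[0,1]$ into $K\ge2$ intervals of equal length. Let $\F$ consist of
the measurable $f:\Pi\to[0,1]$ that, on each interval, are almost everywhere
equal to their supremum over that interval. This class is convex, and the
uniform distribution $p$ shows that $\gamma_{\F,\alpha}\ge1/K$.

No finite set of arms contains a good arm for every $f$, since $f$ may be $0$ on
that set and $1$ elsewhere. Nor is $p$ itself good enough, since the indicator
of an interval has expected gap $1-1/K$ under $p$. Now reweight $p$ by
$e^{nf_i}$, where $f_i$ is the indicator of the $i$th interval. The normalized
result puts mass at most $Ke^{-n}$ outside that interval. Hence every $f\in\F$
has expected gap at most $Ke^{-n}$ under one of these $K$ tilts.
\end{example}

\section{Learnability against oblivious adversaries}\label{sec:oblivious}

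We begin with necessity. The idea of running the learner on arbitrary binary
rewards is due to \citet{hw25,hw26}. We phrase their coupling as a union bound.

\begin{theorem}\label{thm:necessary}
If $\F$ is learnable against oblivious adversaries, then
$\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Fix $\alpha$, and choose $A$ and $T$ with $R_A(T)\le\alpha T/2$. For
$b\in\{0,1\}^T$, let $\pi_t^b$ be the arm that $A$ pulls in round $t$ when it is
fed the rewards $b$. This arm is a function of the random seed of $A$. Let
$\tau$ be an independent uniform element of $\{1,\dots,T\}$, let $p_b$ be the
law of $\pi_\tau^b$, and put $p=2^{-T}\sum_bp_b$.

Let $g\in\co(\F)$. Draw $f_1,\dots,f_T$ independently, before play, from a
finitely supported distribution on $\F$ with mean $g$. Run $A$ with rewards
$r_t\sim\mathrm{Bernoulli}(f_t(\pi_t))$. Since $f_t$ is independent of $\pi_t$,
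\[
T\,\E[d_g(\pi_\tau)]
=\sup_{\pi}\E\sum_{t=1}^T\big(f_t(\pi)-f_t(\pi_t)\big)
\le R_A(T)\le\frac{\alpha T}{2}.
\]
The arm $\pi_\tau$ equals $\pi_\tau^b$ for $b=(r_1,\dots,r_T)$. Markov's
inequality and a union bound therefore give
\[
\tfrac12\le\mathbb P\big(d_g(\pi_\tau)\le\alpha\big)
\le\sum_bp_b(d_g\le\alpha)=2^T\,p(d_g\le\alpha).
\]
As $p$ does not depend on $g$, we get $\gamma_{\co(\F),\alpha}\ge2^{-T-1}$.
\end{proof}

\section{Learnability in General Arm Spaces}\label{sec:general}

For sufficiency, one algorithm handles both types of adversary and every arm
space. It is the reduction of \citet{hw26}, applied to the cover in
Theorem~\ref{thm:cover}.

\begin{algo}[Input: scale $\alpha$, horizon $T$]\label{alg:main}
Let $q_1,\dots,q_K$, with $K=K(\alpha)$, be the distributions that
Theorem~\ref{thm:cover} provides for $\G=\co(\F)$. Run the $K$-armed bandit
algorithm of Appendix~\ref{app:exp3}. When it selects the index $I_t$, pull a
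fresh arm $\pi_t\sim q_{I_t}$ and pass back the reward $r_t$.
\end{algo}

\begin{theorem}\label{thm:sufficient}
If $\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$, then $\F$ is learnable
against adaptive adversaries.
\end{theorem}

\begin{proof}
In the $K$-armed problem, index $i$ has mean reward $\mu_t(i)=\E_{q_i}[f_t]$ in
round $t$. However the game unfolds, $\frac1T\sum_tf_t$ belongs to $\co(\F)$, so
Theorem~\ref{thm:cover} gives
\[
\sup_\pi\sum_{t=1}^Tf_t(\pi)\le6\alpha T+\max_{i\le K}\sum_{t=1}^T\mu_t(i).
\]
Since $\E[f_t(\pi_t)]=\E[r_t]$, Lemma~\ref{lem:exp3} bounds the regret of
Algorithm~\ref{alg:main} by $6\alpha T+2\sqrt{2KT\log K}$. Given $T$, use the
$\alpha\in\{\frac12,\frac13,\dots,\frac1{T+1}\}$ that minimizes this bound. As
$K(\alpha)$ does not depend on $T$, we get $\limsup_TR_A(T)/T\le6/k$ for every
integer $k\ge2$.
\end{proof}

It remains to construct the cover.

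\begin{restated}
Let $\G$ be a convex class of measurable functions $\Pi\to[0,1]$, and let
$\alpha>0$ satisfy $\gamma_{\G,\alpha}>0$. Then there is a finite set $\Q$ of
distributions on $\Pi$ such that $\min_{q\in\Q}\E_q[d_g]\le6\alpha$ for every
$g\in\G$.
\end{restated}

\begin{proof}
Choose $p$ and $\delta\in(0,1]$ with $p(d_g\le\alpha)\ge\delta$ for all
$g\in\G$. Given a list $\sigma=(g_1,\dots,g_n)$ of $n\ge0$ members of $\G$,
write $h=g_1+\dots+g_n$. Let $q_\sigma$ be the distribution with density
$e^h/\E_p[e^h]$ with respect to $p$, and define the \emph{score}
\[
s_\sigma(\pi)=h(\pi)-\log\E_p[e^h]-\alpha n .
\]
The empty list has score $0$. If $n\ge1$, then $h/n\in\G$ by convexity, so
$\E_p[e^h]\ge\delta\,e^{\sup h-\alpha n}$. In either case,
\begin{equation}\label{eq:bounded}
s_\sigma\le\log(1/\delta).
\end{equation}
Let $\sigma g$ be the list $\sigma$ with $g\in\G$ appended. Since
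$e^{-x}\le1-x/2$ on $[0,1]$ and $-\log(1-u)\ge u$,
\begin{equation}\label{eq:step}
s_{\sigma g}-s_\sigma
=-\log\E_{q_\sigma}[e^{-d_g}]-d_g-\alpha
\ \ge\ \tfrac12\E_{q_\sigma}[d_g]-d_g-\alpha .
\end{equation}

For a nonempty finite set $S$ of lists, put
$\Phi(S)=\E_p[\max_{\sigma\in S}s_\sigma]$. By \eqref{eq:bounded}, $\Phi$ is
bounded above, so we can fix $S$ with $\Phi(S)>\sup\Phi-\alpha\delta$. We claim
that $\Q=\{q_\sigma:\sigma\in S\}$ works.

Otherwise, some $g\in\G$ has $\E_{q_\sigma}[d_g]>6\alpha$ for all $\sigma\in S$.
By \eqref{eq:step}, every $\sigma\in S$ then satisfies
$s_{\sigma g}\ge s_\sigma+\alpha$ on the set $\{d_g\le\alpha\}$, whose
$p$-measure is at least $\delta$. Adding the lists $\sigma g$ to $S$ raises the
maximum score by at least $\alpha$ on this set and lowers it nowhere. Thus
\[
\Phi\big(S\cup\{\sigma g:\sigma\in S\}\big)\ge\Phi(S)+\alpha\delta>\sup\Phi,
\]
a contradiction.
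\end{proof}

Theorem~\ref{thm:sufficient} gives (a)$\Rightarrow$(c). Oblivious adversaries
are a special case of adaptive ones, so (c)$\Rightarrow$(b).
Theorem~\ref{thm:necessary} gives (b)$\Rightarrow$(a). This completes the proof
of Theorem~\ref{thm:main}. The two remarks below are not needed for it.

\paragraph{Quantitative bound}
\citet{hw26} call $\Q$ an \emph{$(\alpha,\beta)$-distribution cover} of $\G$ if
each $g\in\G$ has some $q\in\Q$ with $q(d_g>\alpha)\le\beta$. For $\G=\co(\F)$
and $\alpha,\beta\in(0,1)$, they obtain such a cover of size at most
$\exp\big(8\log(2/\Gamma)/(\beta\Gamma)\big)$, where $\rho=\alpha\beta/8$ and
$\Gamma=\gamma_{\G,\rho}>0$. A rescaling of our proof recovers this bound too.

Take $p$ with $p(d_g\le\rho)\ge\delta:=\Gamma/2$ for all $g\in\G$. Use
$h=(g_1+\dots+g_n)/\alpha$, and replace the penalty $\alpha n$ by
$\rho n/\alpha$. Then \eqref{eq:bounded} holds as before. If
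$q_\sigma(d_g>\alpha)>\beta$, then $\E_{q_\sigma}[e^{-d_g/\alpha}]\le1-\beta/2$.
Hence, on $\{d_g\le\rho\}$,
\[
s_{\sigma g}-s_\sigma
=-\log\E_{q_\sigma}[e^{-d_g/\alpha}]-\frac{d_g+\rho}{\alpha}
\ge\frac\beta2-\frac{2\rho}\alpha=\frac\beta4 .
\]
Start with $S$ containing only the empty list, so that $\Phi(S)=0$. As long as
some $g$ is uncovered, add the lists $\sigma g$, $\sigma\in S$. Each step at
most doubles $|S|$ and raises $\Phi$ by at least $\beta\delta/4$. By
\eqref{eq:bounded}, the process stops within $4\log(1/\delta)/(\beta\delta)$
steps, with a cover of size at most $2^{8\log(2/\Gamma)/(\beta\Gamma)}$.

\paragraph{Remarks on the role of convexity}
The proof of Theorem~\ref{thm:cover} uses convexity only once, to place $h/n$ in
$\G$ for \eqref{eq:bounded}. The hypothesis cannot be dropped: \citet{hw26}
exhibit a nonconvex class with positive volume at every scale and no finite
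$(\alpha,\beta)$-distribution cover for small $\alpha$ and $\beta$.

\section{Conclusion and Open Problems}\label{sec:conclusion}

We have reproved the characterization of \citet{hw26} for arbitrary arm spaces,
reducing its main step to inequalities \eqref{eq:bounded} and \eqref{eq:step}
and one extremal choice. The argument recovers their bound on the size of
distribution covers, which is exponential in the inverse volume. It does not
answer their two quantitative questions, on the tight relation between cover size
and volume and on the range of possible optimal regret rates.

\appendix

\section{An Exp3 Algorithm}\label{app:exp3}

The bound below is standard \citep{acfs02,neu15}, and \citet{hw26} quote it for
Exp3-IX. We include a proof so that the treatment of noise and adaptivity can be
checked directly. The update rule and the supermartingale are adapted from Neu's
analysis.

There are $K$ indices. In round $t$, the adversary picks $\mu_t\in[0,1]^K$,
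possibly depending on the past. Let $\mathcal H_t$ denote everything determined
before the learner draws its index $I_t$, including $\mu_t$. The reward
$r_t\in[0,1]$ satisfies $\E[r_t\mid\mathcal H_t,I_t]=\mu_t(I_t)$.

\begin{algo}[Input: $K$, $T$]\label{alg:exp3}
Let $\eta=\sqrt{2\log K/(KT)}$ and $w_1(i)=1$ for $i\le K$. In round $t$, put
$W_t=\sum_iw_t(i)$, draw $I_t$ from $P_t=w_t/W_t$, observe $r_t$, and set
\[
z_t(i)=\frac{(1-r_t)\,\mathbf 1\{I_t=i\}}{P_t(i)},
\qquad
w_{t+1}(i)=\frac{w_t(i)}{1+\eta z_t(i)} .
\]
\end{algo}

\begin{lemma}\label{lem:exp3}
Algorithm~\ref{alg:exp3} satisfies
$\E\big[\max_{i}\sum_{t=1}^T\mu_t(i)-\sum_{t=1}^Tr_t\big]\le2\sqrt{2KT\log K}$.
\end{lemma}

\begin{proof}
The case $K=1$ is trivial, so let $K\ge2$. Write $\ell_t=1-r_t$ and
$m_t(i)=1-\mu_t(i)$. Since $1/(1+u)\le1-u+u^2$ for $u\ge0$, we have
$W_{t+1}/W_t\le1-\eta\ell_t+\eta^2/P_t(I_t)$. Using $\log x\le x-1$ and
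$\E[1/P_t(I_t)]=K$, we obtain
\[
\E\log W_{T+1}\le\log K-\eta\,\E\sum_t\ell_t+\eta^2KT .
\]
Let $M(i)=\prod_t(1+\eta z_t(i))\,e^{-\eta m_t(i)}$. Given $\mathcal H_t$, the
$t$th factor has mean $(1+\eta m_t(i))\,e^{-\eta m_t(i)}\le1$, so $\E M(i)\le1$.
For every $i$,
\[
e^{-\eta\sum_tm_t(i)}=w_{T+1}(i)\,M(i)\le W_{T+1}\sum_jM(j).
\]
Maximize over $i$, then take logarithms and expectations. By Jensen's
inequality,
\[
-\eta\,\E\min_i\sum_tm_t(i)\le\E\log W_{T+1}+\log K .
\]
Combining the two bounds on $\E\log W_{T+1}$ gives
\[
\E\Big[\sum_t\ell_t-\min_i\sum_tm_t(i)\Big]
\le\frac{2\log K}{\eta}+\eta KT=2\sqrt{2KT\log K}.\qedhere
\]
\end{proof}

\end{document}
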